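\documentclass[11pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Optimal frequency ratios of memory intensive parallel workloads\\ by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multicore chip with a common clock can save energy by adapting its frequency to the number of active cores. Trehan, Vandierendonck, Karakonstantis and Nikolopoulos bounded the ratio of any two energy optimal frequencies in a model with memory stalls and idle core power. In that model the schedule is fixed, there is one deadline and one memory intensity, and every positive frequency is available. Their proof parametrizes the energy by the ratio, differentiates it, and minimizes three components separately. This article proves the same theorem, in full, by one averaging step: rescale one of two frequencies and replace both by their weighted harmonic mean. Each endpoint in the theorem comes from one choice of the scale. No derivative or optimality equation is needed, and the only analytic fact used is that negative powers are strictly convex.
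\end{abstract}

\section{Introduction}
Under global Dynamic Voltage and Frequency Scaling (DVFS), all the cores of a chip share a clock. Slowing this clock saves more energy when many cores are busy than when few are. An application that has to meet a deadline should therefore run its highly parallel regions more slowly than its nearly serial ones. The question is by how much.

Trehan et al.~\cite{Trehan} answer it for a fixed schedule in a model where the chip consumes energy while it waits for memory and where idle cores draw dynamic power. Let the dynamic power grow as the $\alpha$th power of the frequency. Take two regions with $m\ge n$ active cores, and let $m'$ and $n'$ be these core counts adjusted for the idle cores. The main theorem of~\cite{Trehan} says that the optimal frequencies satisfy
\[
 (n'/m')^{1/\alpha}\le f_m/f_n\le 1,
\]
and that the upper bound improves to $(n'/m')^{1/(\alpha+1)}$ when there is no static energy.

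We show that these three inequalities are a single observation made in three different units: \emph{of two regions, the one whose cost rises faster with frequency does not run faster}. If it did, running both at one intermediate frequency would take the same time and less energy. To prove a bound, we choose the units for one region and read off the signs of three coefficients.

\paragraph{Related Work:}
The only earlier proof of the theorem that we know is the one in~\cite{Trehan}. It holds the total time of two regions fixed and writes both frequencies as functions of their ratio $x$. It then splits the energy into three components, shows that each is convex in $x$, differentiates, solves for the three minimizers, and places the minimizer of the sum between them. We keep the idea of holding the total time fixed and need none of the later steps. Nor do we use the first order condition that this calculation, or a Lagrange multiplier, would produce.

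Our two tools are old. Averaging speeds by convexity is the basic argument of speed scaling, going back to Yao, Demers and Shenker~\cite{YDS}. Rescaling work and speed by a common factor is the standard way to handle tasks with different power coefficients; see Kwon and Kim~\cite{KwonKim} and the survey~\cite{Survey}. Gerards, Hurink and Kuper~\cite{Gerards} obtain the exact law $m^{1/\alpha}f_m=n^{1/\alpha}f_n$ for global DVFS without memory stalls or idle core power. In that setting one rescaling makes all regions alike. With memory stalls this is no longer so, and the point of the present proof is that it is enough for the remaining difference to be \emph{monotone}. Ordering optimizers by a monotone difference of costs is in the spirit of Topkis~\cite{Topkis}. No result of these papers is assumed below.

\paragraph{Outline of the paper:}
Sections~\ref{Model} and~\ref{Problem} recall the model and the optimization problem. Section~\ref{Main} contains the whole proof of the theorem, followed by some remarks. Section~\ref{Conclusion} concludes. The appendix proves a supplementary lemma on restricted frequency ranges.

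\section{Model}\label{Model}
The model is that of~\cite{Trehan}.

\paragraph{Application:}
A set of tasks with precedence constraints has to finish within time $t_{budget}$. Each instruction cycle causes $d\ge0$ memory accesses of latency $t_a\ge0$. We write $\delta=dt_a$, so an instruction cycle at frequency $f$ takes time $1/f+\delta$.

\paragraph{Computing Platform:}
There are $M$ identical cores with a common frequency, which may be any positive number. An idle core draws a fraction $K$ of the dynamic power of an active one, where $0\le K<1$. Thus $k$ active cores count as
\[
 k'=k+K(M-k)
\]
cores in total. For $1\le k\le M$ this number is positive and increases with $k$.

\paragraph{Power:}
With $k$ active cores the chip draws power $k'c_1f^\alpha+c_2f+c_3$, where $c_1>0$, $c_2,c_3\ge0$ and $\alpha>1$. (In~\cite{Trehan}, $\alpha\ge2$.) The static power is $c_2f+c_3$, so ``without the static energy'' means $c_2=c_3=0$.

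\paragraph{Parallelism and Energy-Performance model:}
A schedule is summarized by numbers $w_1,\dots,w_M\ge0$, where $w_k$ counts the instruction cycles during which exactly $k$ cores are active. We call these cycles \emph{region $k$}, and they run at a frequency $f_k$. Multiplying power by time, one such cycle at frequency $f$ costs
\begin{equation}\label{cycle}
 e_k(f)=k'c_1f^{\alpha-1}+k'c_1\delta f^{\alpha}+c_2\delta f+\frac{c_3}{f}+(c_2+c_3\delta).
\end{equation}

\section{Energy Optimization}\label{Problem}
For a given schedule, the constrained energy optimization problem of~\cite{Trehan} is
\begin{equation}\label{opt}
 \underset{f_1,\dots,f_M>0}{\text{minimize}}\quad\sum_{k=1}^M w_ke_k(f_k)
 \qquad\text{subject to}\qquad
 \sum_{k=1}^M\frac{w_k}{f_k}+\delta\sum_{k=1}^M w_k\le t_{budget}.
\end{equation}
Note that $e_k$ is \emph{strictly convex as a function of $1/f$}. Indeed, the first three terms of~\eqref{cycle} are negative powers of $1/f$ with nonnegative coefficients, the first coefficient is positive, and the other terms are affine in $1/f$.

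\section{Averaging and the optimal frequencies}\label{Main}
Multiplying both the work and the frequency of region $m$ by a number $s>0$ does not change its computing time. In these units, a unit of work at frequency $u$ costs $e_m(u/s)/s$. We compare this with the cost in region $n$ by setting
\[
 D_s(u)=\frac{e_m(u/s)}{s}-e_n(u)\qquad(u>0).
\]

\begin{lemma}\label{averaging}
Let $[f_1,\dots,f_M]$ be an optimal solution of~\eqref{opt}, let $m\ne n$ with $w_m,w_n>0$, and let $s>0$. If $D_s$ is nondecreasing, then $sf_m\le f_n$. If $D_s$ is nonincreasing, then $sf_m\ge f_n$.
\end{lemma}

\begin{proof}
Put $u=sf_m$, $v=f_n$ and $W=sw_m$. The two regions have computing time $W/u+w_n/v$ and energy
\[
 We_n(u)+w_ne_n(v)+WD_s(u).
\]
Assume $u\ne v$, since otherwise both conclusions hold. Replace $u$ and $v$ by the number $z$, strictly between them, for which
\[
 \frac{W+w_n}{z}=\frac{W}{u}+\frac{w_n}{v}.
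\]
That is, run region $m$ at $z/s$ and region $n$ at $z$. The completion time is unchanged. The sum of the first two energy terms strictly decreases, because $e_n$ is strictly convex in $1/f$. By optimality the third term must increase, so
\begin{equation}\label{gain}
 D_s(z)>D_s(u).
\end{equation}
If $D_s$ is nondecreasing, this forces $z>u$ and hence $v>u$. If $D_s$ is nonincreasing, it forces $z<u$ and hence $v<u$.
\end{proof}

\begin{theorem}[Trehan et al.~{\cite[Theorem 1]{Trehan}}]\label{range}
In the model of Section~\ref{Model}, let $[f_1,\dots,f_M]$ be an optimal solution of~\eqref{opt}, and let $m\ge n$ with $w_m,w_n>0$. Then:
\begin{enumerate}
\item $(n'/m')^{1/\alpha}\le f_m/f_n\le1$;
\item if the problem has no static energy, $(n'/m')^{1/\alpha}\le f_m/f_n\le(n'/m')^{1/(\alpha+1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $m=n$ is trivial, so let $m>n$ and $r=m'/n'>1$. By~\eqref{cycle}, in which the terms $c_3/u$ cancel,
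\[
 D_s(u)=\Bigl(\frac{r}{s^{\alpha}}-1\Bigr)n'c_1u^{\alpha-1}
 +\Bigl(\frac{r}{s^{\alpha+1}}-1\Bigr)n'c_1\delta u^{\alpha}
 +\Bigl(\frac{1}{s^{2}}-1\Bigr)c_2\delta u+\text{constant}.
\]
Each bracket multiplies a nondecreasing function of $u$. Apply Lemma~\ref{averaging} three times.
\begin{itemize}
\item For $s=1$ the brackets are $r-1$, $r-1$ and $0$. All are nonnegative, so $f_m\le f_n$.
\item For $s=r^{1/\alpha}$ they are $0$, $s^{-1}-1$ and $s^{-2}-1$. All are nonpositive, so $r^{1/\alpha}f_m\ge f_n$.
\item For $s=r^{1/(\alpha+1)}$ the first two are $s-1>0$ and $0$. Without static energy the third term is absent, so $r^{1/(\alpha+1)}f_m\le f_n$.\qedhere
\end{itemize}
\end{proof}

Each endpoint is thus the reciprocal of a scale at which one term of the energy looks the same in both regions. The scale $r^{1/\alpha}$ matches the instruction terms, $r^{1/(\alpha+1)}$ matches the memory terms, and $1$ matches the static terms. It plays no role whether the deadline is tight. When $\delta=0$ and $s=r^{1/\alpha}$, the function $D_s$ is constant, so both halves of Lemma~\ref{averaging} apply. This gives $f_m/f_n=(n'/m')^{1/\alpha}$, which for $K=0$ is the law of~\cite{Gerards}.

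Real processors offer only a limited range of frequencies, and a first order equation can fail at the ends of that range. The averaging step still gives the first part of the theorem.

\begin{lemma}\label{interval}
Part~1 of Theorem~\ref{range} remains true if problem~\eqref{opt} also requires all frequencies to lie in a given interval $I\subseteq(0,\infty)$.
\end{lemma}

The proof is in the appendix. The upper bound of part~2 does not extend in this way, since a tight deadline can force every region to run at the largest available frequency.

\section{Conclusion and Future Work}\label{Conclusion}
Both parts of the frequency ratio theorem of~\cite{Trehan} follow from one averaging step and three choices of scale. The argument relies on the mean of two frequencies being available. It would be interesting to know what replaces the bounds when the chip has finitely many frequencies and each region must use just one of them.

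\begin{thebibliography}{9}
\bibitem{Survey}
M.~E.~T. Gerards, J.~L. Hurink, and P.~K.~F. H\"olzenspies.
A survey of offline algorithms for energy minimization under deadline constraints.
\emph{Journal of Scheduling}, 19(1), 2016.

\bibitem{Gerards}
M.~E.~T. Gerards, J.~L. Hurink, and J.~Kuper.
On the interplay between global DVFS and scheduling tasks with precedence constraints.
\emph{IEEE Transactions on Computers}, 64(6), 2015.

\bibitem{KwonKim}
W.-C. Kwon and T.~Kim.
Optimal voltage allocation techniques for dynamically variable voltage processors.
\emph{ACM Transactions on Embedded Computing Systems}, 4(1), 2005.

\bibitem{Topkis}
D.~M. Topkis.
Minimizing a submodular function on a lattice.
\emph{Operations Research}, 26(2):305--321, 1978.

\bibitem{Trehan}
C.~Trehan, H.~Vandierendonck, G.~Karakonstantis, and D.~S. Nikolopoulos.
Energy optimization of memory intensive parallel workloads.
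arXiv:1605.04111, 2016. Brief announcement in \emph{Proceedings of SPAA 2016}, pages 251--252.

\bibitem{YDS}
F.~Yao, A.~Demers, and S.~Shenker.
A scheduling model for reduced CPU energy.
In \emph{Proceedings of FOCS 1995}, pages 374--382.
\end{thebibliography}

\appendix
\section{Proofs}

\noindent\textbf{Lemma~\ref{interval}:}
\emph{Part~1 of Theorem~\ref{range} remains true if problem~\eqref{opt} also requires all frequencies to lie in a given interval $I\subseteq(0,\infty)$.}

\begin{proof}
Let $m>n$, and keep the notation of Section~\ref{Main}. The derivation of~\eqref{gain} remains valid whenever the new frequencies $z/s$ and $z$ lie in $I$.

Suppose that $f_m>f_n$, and take $s=1$. Then $f_n<z<f_m=u$, so $z\in I$. Now~\eqref{gain} contradicts the fact that $D_1$ is nondecreasing.

Suppose that $sf_m<f_n$ for $s=r^{1/\alpha}>1$. Then $u<z<v$, which gives $f_m<z/s<z<f_n$, so both new frequencies lie in $I$. Now~\eqref{gain} contradicts the fact that $D_s$ is nonincreasing.
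\end{proof}

\end{document}
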